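# Never Wrong, Rarely Silent: The Exact Byzantine Tolerance of Federated Inference with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of open-weight large language models (LLMs) can defend itself against compromised members by abstaining when its vote is suspect. The attacker can then force an abstention on every query. We ask how many Byzantine models an aggregator can tolerate if it must be safe on *every* query of a long stream and may abstain only a *bounded* number of times. For large ensembles we answer this exactly.

Suppose each of $h$ honest models is correct with probability at least $p$ and gives any particular wrong answer with probability at most $q$. If abstained queries are escalated to someone who supplies the answer, then $K$ abstentions suffice against $f$ Byzantine models when $f/h$ is below $(p-q)\sum_{i=0}^{K}(1-q)^i$, and they do not suffice above it. The tolerable Byzantine fraction rises geometrically to $1-q/p$. Any verifier better than chance reaches the same limit without escalation. With no feedback at all, the limit is $\min\{1/2,\,1-q/p\}$.

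We also determine the optimal error exponent, extend the thresholds to general finite report models, and give an explicit bound for small ensembles.

## 1 Introduction

Consider a company that routes its queries through fifteen open-weight models and returns their consensus. Some of the models carry backdoors and may behave perfectly for months before striking on one chosen query. A small average error is no comfort here, because a single successful attack may be all that the adversary wants. The company needs a guarantee on each query, and it also needs the service to keep answering.

Robust federated inference (Dhasade et al., 2026) treats queries one at a time. For generation tasks, Verified Plurality with Abstention (VPA; Anonymous, 2027) clusters the outputs with an equivalence oracle, screens the clusters with a verifier, and abstains when support is too low. Its authors argue that abstention turns an attack on integrity into an attack on availability, and that a verifier carries tolerance past one half. Two problems remain. Nothing stops the attack on availability from continuing forever. And once the Byzantine models can win the vote, the error is of the order of the verifier's false-accept rate, however large the ensemble.

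Other fields use history against such adversaries. Examples include Byzantine optimisation (Karimireddy et al., 2021), sensor fusion (Kosut & Tong, 2008), crowdsourcing (Kleindessner & Awasthi, 2018; Ma & Olshevsky, 2020) and online robust mean estimation (Kane et al., 2024). These results control aggregate error, and do not protect a query that the adversary singles out. Learners that abstain instead of erring have been studied for realisable hypothesis classes (Li et al., 2008) and for adversarially injected queries (Goel et al., 2023).

The closest idea to ours is player elimination in secure computation (Hirt et al., 2000; Beerliová-Trubíniová & Hirt, 2006), where each disruption exposes a set of players containing a cheater. That method relies on honest players never being wrong. Honest LLMs are wrong often, sometimes more often than not.

Our key observation is that a forced abstention still costs the adversary something. A wrong answer must have a large following before it can be mistaken for the right one, and honest models supply only a small part of that following. Expelling all of it removes some honest models, but below a precise threshold it improves the pool. The accounting is a one-line recursion, and the same recursion builds a matching attack.

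Our contributions are as follows.

- **The value of each abstention.** For every $K$, we determine the exact tolerance of an aggregator that escalates at most $K$ queries (Theorem 2.5). The case $K=0$ is the classical threshold for testing under contamination (Huber, 1965). No memoryless rule can pass it while keeping both error and abstention small, even with a verifier. To our knowledge, all the later thresholds are new.
- **The limit, with weak or no feedback.** We determine the exact tolerance when the only feedback is a noisy verifier, and when there is none (Theorem 2.6). The algorithm attains the optimal error exponent. This exponent could not be improved even if answers were required only when nobody attacks.
- **Small ensembles.** Under the assumptions used to analyse VPA, we bound error and long-run abstention with no term for the size of the Byzantine cluster (Theorem 2.9).

## 2 Proposed Approach

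### 2.1 Problem Statement

There are $n$ models. A fixed, unknown set $\mathcal H$ of $h=n-f$ of them is honest. In round $t=1,\dots,T$ a query with true label $y_t$ arrives, and model $i$ sends a report $Y_{it}$. The Byzantine models choose their reports after seeing the whole past and the current honest reports. The aggregator knows $h$ and the report model below. It returns a label or abstains.

**Definition 2.1 (Report model).** A report model gives, for each label $y$, the set $\mathcal P_y$ of laws that an honest report may follow when $y$ is true. We treat two kinds.

- *Generation model.* Labels and reports are semantic classes, of which there are countably infinitely many. They are compared by an exact equivalence oracle. For parameters $0<q<p$ with $p+q\le1$,
$$\mathcal P_y=\{P:\ P(y)\ge p,\ \ P(y')\le q\text{ for all }y'\ne y\}.$$
- *Finite model.* There are finitely many labels and reports, and the $\mathcal P_y$ are disjoint nonempty polytopes. Reports may include rankings or confidence levels.

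**Definition 2.2 (Feedback).** We consider three kinds of feedback.

- *Escalation.* After abstaining, the aggregator learns $y_t$.
- *Verifier.* For each round the aggregator may make one call, immediately or later. The call returns a verdict on every label (on every reported class, in the generation model). Given everything before the call, the true label is accepted with probability at least $1-\beta$ and any other with probability at most $\alpha$. Here $\alpha,\beta>0$ and $\Delta:=1-\alpha-\beta>0$.
- *None.* The aggregator sees only the reports.

An *instance* specifies $\mathcal H$ and the behaviour of the queries, models and verifier.

**Definition 2.3 (Safety).** An aggregator is $\delta$-*safe* if, in every instance and every round, it returns a wrong label with probability at most $\delta$.

Two functions of $v\ge1$ govern our results:
$$D(v)=\min\sum_x\big(P'(x)-vP(x)\big)_+,\qquad I(v)=\min\ \min_{\nu\le vP}\mathrm{KL}(\nu\,\|\,P').$$
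The unmarked minima are over $y\ne y'$, $P\in\mathcal P_y$ and $P'\in\mathcal P_{y'}$, and $\nu$ ranges over probability distributions. The function $D$ is a hockey-stick divergence, and $\sigma:=D(1)>0$ is the total variation separation between labels.

In the generation model we compute both functions on the three letters $(y,y',\text{other})$, with no constraint on the last letter. This gives $D(v)=(p-vq)_+$, attained at $P=(p,q,1-p-q)$ and $P'=(q,p,1-p-q)$.

Define
$$v_0=1,\qquad v_{k+1}=v_k+D(v_k)=\min\sum_x\max\{P'(x),\,v_kP(x)\}.\tag{1}$$
The map $v\mapsto v+D(v)$ is continuous and nondecreasing. Hence $v_k$ increases to $v_\infty$, the smallest zero of $D$, or to $v_\infty=\infty$ if there is none. By compactness, $I(v)>0$ exactly when $v<v_\infty$.

### 2.2 Abstaining and Expelling

Write $Pg$ for the mean of $g$ under $P$. A *test of level $v$* for an ordered pair $(y,y')$ is a function $\varphi_{y,y'}$ from reports to $[0,1]$, together with numbers $a_{y,y'},b_{y,y'}\in[0,1]$, such that
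$$P\varphi\le a\ \text{ on }\mathcal P_y,\qquad P'\varphi\ge b\ \text{ on }\mathcal P_{y'},\qquad b-va\ge D(v).$$
Such tests exist at each level $v_k$ (Lemma 6.1). In the generation model we always take $\varphi_{y,y'}=\mathbb 1[\,\cdot=y']$, $a=q$ and $b=p$.

> **Algorithm 1: Escalate and Expel**
>
> **Input:** budget $K$, slack $s$. Set all weights $w_i\leftarrow1$, $\mu\leftarrow h$ and $k\leftarrow K$. In each round, using tests of level $v_k$:
>
> 1. Call $y'$ a *candidate* if $\sum_i w_i\varphi_{y,y'}(Y_i)\ge b_{y,y'}\,\mu-s$ for every $y\neq y'$.
> 2. If there is exactly one candidate, return it.
> 3. Otherwise abstain, learn the true label $y$, and pick a candidate $y'\ne y$. Set $w_i\leftarrow w_i(1-\varphi_{y,y'}(Y_i))$, $\ \mu\leftarrow(1-a_{y,y'})\mu-s$ and $k\leftarrow k-1$.

The number $\mu$ is a lower bound on the remaining honest weight. For generation tasks, the algorithm answers when exactly one class has at least $p\mu-s$ active supporters. Otherwise it escalates and expels the supporters of a wrong class of that size. It therefore abstains when the *runner-up* is large, whereas VPA abstains when the winner is small.

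The second algorithm does not need true labels. It uses a family $\mathcal G_y$ of *scores* satisfying $\mathcal P_y=\{P: Pg\le0\text{ for all }g\in\mathcal G_y\}$. In the generation model,
$$\mathcal G_y=\{p-\mathbb 1[\,\cdot=y]\}\ \cup\ \{\mathbb 1[\,\cdot=y']-q:\ y'\ne y\}.$$
In a finite model, take finitely many defining inequalities, scaled so that $|g|\le\frac12$. Then, for the level-one test of each pair $(y,y')$, add $\varphi-a$ to $\mathcal G_y$ and $b-\varphi$ to $\mathcal G_{y'}$.

In both cases every score is at most $1$ and takes values in an interval of length $1$. Moreover,
$$\text{for all }y\ne y'\text{ there are }g\in\mathcal G_y,\ g'\in\mathcal G_{y'}\text{ with }g+g'\ge\sigma\text{ pointwise.}\tag{2}$$

> **Algorithm 2: Audit and Expel**
>
> **Input:** tolerance $\xi$, ledger size $m$. Start with active set $A=[n]$ and an empty ledger. In each round:
>
> 1. Say that $y$ *fits* if every $g\in\mathcal G_y$ has average at most $4\xi$ over the active reports.
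> 2. If some label fits, return it. Otherwise abstain and add the round to the ledger.
> 3. When the ledger holds $m$ rounds, estimate their labels $(z_t)$ with the decoder of Lemma 6.5. For each ledger round choose $g_t\in\mathcal G_{z_t}$ with active average above $4\xi$. Expel every $i\in A$ with $\sum_t g_t(Y_{it})>2\xi m$, and empty the ledger.

Algorithm 2 answers only when the active pool, taken as a whole, looks honest. If an instruction of either algorithm cannot be carried out, the algorithm abstains from then on.

### 2.3 Theoretical Analysis

**Assumption 2.4 (Conditional independence).** Given the past and the current query, the honest reports are independent, with laws in $\mathcal P_{y_t}$. These laws may differ between models. The adversary may choose them, and the query, as a function of the past.

In the lower bounds, $\omega=\alpha\beta$ if the aggregator has a verifier and $\omega=1$ otherwise. Asymptotic notation refers to $n\to\infty$.

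**Theorem 2.5 (Exact value of $K$ abstentions).** *Let Assumption 2.4 hold, allow escalation, and fix $K\ge0$.*

1. *Let $s=1+\sqrt{(h/2)\log(NT/\delta)}$, where $N=n+1$ in the generation model and $N$ is twice the number of labels in a finite model. Suppose*
$$n<v_{K+1}\,h-2(K+1)\,v_K\,s.$$
*Then with probability at least $1-\delta$, Algorithm 1 gives no wrong answer in $T$ rounds and abstains at most $K$ times.*
2. *Let $h=\lfloor n/\rho\rfloor$ with $\rho>v_{K+1}$ fixed. For every $\delta$-safe aggregator there is an instance in which it abstains in all of the first $K+1$ rounds with probability at least $1-2(K+1)\delta/\omega-o(1)$.*
3. *Let $h=\lfloor n/\rho\rfloor$ with $\rho>v_1$ fixed. For every $\delta$-safe aggregator that does not use earlier rounds, there is an instance in which its expected fraction of abstentions is at least $1-2\delta/\omega-o(1)$.*

For a fixed ratio $n/h<v_{K+1}$, part 1 allows both $T$ and $1/\delta$ to be exponential in $n$.

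**Theorem 2.6 (Limiting tolerance and optimal exponent).** *Let Assumption 2.4 hold, and let $h=\lfloor n/\rho\rfloor$ with $\rho>1$ fixed.*

1. *Let $\rho<v_\infty$ and $0<I_0<I(\rho)$. There are constants $K,\kappa>0$ such that the following holds for all large $n$ and all $T\le e^{\kappa n}$.*
   - *With escalation, or with no feedback and $\rho<2$, Algorithm 2 is $e^{-I_0h}$-safe. It abstains at most $K$ times, except with probability $e^{-I_0h}$.*
   - *With only a verifier, for any $\delta\in(0,\frac12)$, the same holds with $e^{-I_0h}+\delta$ in place of $e^{-I_0h}$ and $K\log(1/\delta)$ in place of $K$.*
2. *Under any feedback, there is an instance in which all $n$ models behave honestly and which has the following two properties.*
   - *If an aggregator answers round $t$ of this instance correctly with probability at least $3/4$, then in some other instance it errs in round $t$ with probability at least $e^{-I(\rho)h-o(n)}$.*
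   - *If $\rho>v_\infty$, a $\delta$-safe aggregator answers each round of this instance with probability at most $2\delta/\omega+o(1)$.*
3. *Without escalation, if $\rho\ge2$, there is an instance in which every $\delta$-safe aggregator answers round $t$ with probability at most $\delta(1+\omega^{-t})$.*

Longer streams are handled by restarting every $\lfloor e^{\kappa n}\rfloor$ rounds, which preserves safety. Part 3 shows that an honest majority is necessary when there is no feedback. It also shows that, with a verifier and no honest majority, order $\log(1/\delta)$ abstentions are necessary.

In the generation model, recursion (1) reads $v_{k+1}=p+(1-q)v_k$. Thus
$$v_{K+1}=1+(p-q)\sum_{i=0}^{K}(1-q)^i,\qquad v_\infty=p/q.$$

**Corollary 2.7 (Generation tasks).** *The supremum of the Byzantine fractions $f/n$ that are compatible with vanishing error on every query is as follows.*

| Aggregator | Abstentions allowed | Tolerance |
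|---|---|---|
| Memoryless, with or without a verifier | vanishing fraction | $\dfrac{p-q}{1+p-q}$ |
| Escalation | $K$ in total | $1-1/v_{K+1}$ |
| No feedback | bounded number, or vanishing fraction | $\min\{\frac12,\,1-\frac qp\}$ |
| Verifier or escalation | vanishing fraction | $1-\frac qp$ |

**Remark 2.8.** For a single pair of laws with likelihood ratio $L=P'/P$, recursion (1) is $v_{k+1}=\mathbb E_P\max\{L,v_k\}$. This is the recursion of the Cayley–Moser optimal stopping problem (Moser, 1956). It runs from one plus the total variation distance up to the largest likelihood ratio.

The last result holds for every $n$ and permits a sound but incomplete equivalence oracle. It does not use Assumption 2.4. As in VPA, outputs are grouped into the connected components of the oracle's graph. Let $C_t\subseteq[n]$ be the set of models that are correct in round $t$; here escalation reveals $C_t$. The *plurality component* of a set of models is the component containing most of them, with ties broken by a fixed rule.

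Fix $1\le j\le\tau\le h$. Suppose that, given the past, the following events have probability at most $\varepsilon_1$, $\varepsilon_2$ and $\varepsilon_3$ respectively:

1. $C_t$ is not a single component with at least $\tau$ honest members.
2. A given set of $j$ honest models lies in one faulty component.
3. The plurality component of a given set of $n-2f$ honest models is not $C_t$. (This is needed only when there is no feedback.)

**Theorem 2.9 (Small ensembles).** *Let $\Lambda=\log(2^{n+1}/\delta)$ and $B(x)=xT+\sqrt{2xT\Lambda}+\Lambda$. With escalation, there is an $(\varepsilon_1+\delta)$-safe aggregator whose expected number of abstentions is at most*
$$(\varepsilon_1+\delta)T+\frac{\binom nj}{\binom\tau j}\big(B(\varepsilon_2)+1\big).$$
*With no feedback and $f<n/2$, the same holds with $B(\varepsilon_2)+2B(\varepsilon_3)$ in place of $B(\varepsilon_2)$.*

Suppose that in each round, given the past, Assumptions 2.3, 2.4 and 2.6 of Anonymous (2027) hold, with competence $p$, coincidence rate $\gamma$ and completeness $c$. Let
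$$\Phi(r)=\max_{r\le k\le n}\ \sum_{1\le i\le k/2}\binom ki(1-c)^{i(k-i)}$$
be their fragmentation bound, with $k$ now ranging up to $n$. Union bounds then give, for any $r\ge1$,
$$\varepsilon_1=\mathbb P[\mathrm{Bin}(h,p)<\tau]+\Phi(\tau),\qquad\varepsilon_2=(1-p)^j\gamma^{j-1},$$
$$\varepsilon_3=\mathbb P[\mathrm{Bin}(n-2f,p)<r]+\Phi(r)+\tbinom{n-2f}{r}(1-p)^r\gamma^{r-1}.$$

The theorems are proved in Appendix 6.1 and the supporting lemmas in Appendix 6.2.

## 3 Numerical Evaluation

The numbers below are evaluations of our formulas. They are not experiments on LLMs.

### 3.1 Generation Tasks

The parameter $q$ plays the role of $\gamma(1-p)$. The first row of the table therefore corresponds to the values $p=0.9$ and $\gamma=0.18$ used by Anonymous (2027). Entries are tolerable Byzantine fractions.

| $(p,q)$ | Memoryless | $K=1$ | $K=2$ | $K=5$ | Verifier | No feedback |
|---|---|---|---|---|---|---|
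| $(0.9,\,0.018)$ | 46.9% | 63.6% | 72.2% | 83.5% | 98.0% | 50% |
| $(0.6,\,0.1)$ | 33.3% | 48.7% | 57.5% | 70.1% | 83.3% | 50% |
| $(0.3,\,0.05)$ | 20.0% | 32.8% | 41.6% | 57.0% | 83.3% | 50% |

For a small ensemble take $n=15$, $f=7$, $p=0.9$, $\gamma=0.18$ and $c=1$. Let the Byzantine models endorse an honest mistake whenever one occurs. A faulty class is then the largest on $1-0.9^8\approx57\%$ of queries, and VPA without a verifier errs or abstains on all of these.

With escalation, $\tau=j=4$ and $\delta=1/T$, Theorem 2.9 gives error below $0.05\%$ on each query and an abstention rate below $0.13\%$ for large $T$. For $f=10$ and $\tau=j=3$, the corresponding figures are $0.9\%$ and $2.4\%$.

### 3.2 Classification Tasks

For yes/no questions we have $q=1-p$, and the same formulas apply. The optimal exponent is $I(\rho)=\mathrm{KL}(\mathrm{Ber}(\rho q)\,\|\,\mathrm{Ber}(p))$ for $\rho\le p/q$. Every Byzantine fraction below one half can be tolerated exactly when $p\ge2/3$. At $p=0.6$, memory raises the tolerance from $1/6$ to $1/3$, and no feedback of the kinds considered raises it further.

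## 4 Discussion

**Why generation helps.** Without feedback, every Byzantine fraction below one half can be tolerated as soon as $p\ge2q$. This holds even if the honest models are usually wrong. Open-ended tasks have this property when mistakes are spread over many answers.

**The role of the verifier.** A noisy verdict on the current query changes likelihoods by a bounded factor, so it moves no threshold. Verdicts accumulated over abstained queries are as good as true labels for the limiting tolerance. The quality of the verifier affects only the number of abstentions.

**Limitations.** The Byzantine set is fixed, the report model is known, and the equivalence oracle is sound. Theorems 2.5 and 2.6 assume independent honest errors and are sharp only as $n$ grows. The constants of Algorithm 2 are large, and the aggregator of Theorem 2.9 may take time exponential in $n$. Without escalation we determine the limiting tolerance, but the exact threshold for each fixed $K\ge1$ remains open.

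## 5 Conclusion

An aggregator that remembers its abstentions need not trade integrity for availability. Below the thresholds found here, it is safe on every query and the adversary can silence it only a bounded number of times. Above them, no aggregator achieves both. One recursion, the iterated hockey-stick divergence, gives both the optimal defence and the optimal attack.

## 6 Appendix

### 6.1 Theoretical Analysis

The lower bounds use two conventions.

First, in the generation model we turn a three-letter law into a law on classes by spreading the letter "other" uniformly over $\lceil1/q\rceil$ fixed further classes. This preserves membership of $\mathcal P_y$, pointwise inequalities and divergences.

Second, verdicts are independent and have error rates exactly $\alpha$ and $\beta$. Changing the true label of one round affects at most two verdicts. It multiplies the probability of any verdict vector by at least $\alpha\beta$, which is the source of $\omega$.

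**Proof of Theorem 2.5.**

*(1)* Write $w(S)=\sum_{i\in S}w_i$ and $W=w([n])$. By Lemma 6.2, with probability at least $1-\delta$, the following holds in every round, where $y$ is the true label and $y'\neq y$ is arbitrary:
$$\sum_{i\in\mathcal H}w_i\varphi_{y',y}(Y_i)\ge b_{y',y}\,w(\mathcal H)-s,\qquad\sum_{i\in\mathcal H}w_i\varphi_{y,y'}(Y_i)\le a_{y,y'}\,w(\mathcal H)+s.\tag{3}$$
We work on this event. The second inequality shows that every update preserves $w(\mathcal H)\ge\mu$. The first then shows that the true label is always a candidate. Hence every returned label is correct, and a wrong candidate exists at every abstention.

Consider the potential $\Psi=v_{k+1}\mu-W$. Initially $\Psi=v_{K+1}h-n>2(K+1)v_Ks$. Suppose an abstention occurs while $\Psi>0$, so that $\mu>0$. The update gives $\mu'=(1-a)\mu-s$. Since $y'$ is a candidate, it also gives $W'\le W-b\mu+s$. The new potential therefore satisfies
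$$v_k\mu'-W'\ \ge\ (v_k+b-v_ka)\mu-W-(v_k+1)s\ \ge\ \Psi-2v_Ks,$$
where we used $b-v_ka\ge D(v_k)$ and (1).

After $K+1$ abstentions the potential would thus still be positive. But it would equal $v_0\mu-W=\mu-W\le w(\mathcal H)-W\le0$. So there are at most $K$ abstentions.

*(2)* For round $t\in\{1,\dots,K+1\}$ put $k=K+1-t$. Choose labels $y_t\ne y'_t$ and laws $P_t\in\mathcal P_{y_t}$, $P'_t\in\mathcal P_{y_t'}$ attaining $D(v_k)$. By (1),
$$Q_t=\max\{P'_t,\ v_kP_t\}/v_{k+1}$$
is a probability distribution. It satisfies $Q_t\ge(v_k/v_{k+1})P_t$ and $Q_t\ge P'_t/v_{k+1}$. These ratios telescope. With $\theta=1/v_{K+1}>1/\rho$ we obtain
$$Q_1\otimes\dots\otimes Q_{K+1}\ \ge\ \theta\,P_1\otimes\dots\otimes P_{K+1},\tag{4}$$
$$Q_1\otimes\dots\otimes Q_t\ \ge\ \theta\,P_1\otimes\dots\otimes P_{t-1}\otimes P'_t\qquad(t\le K+1).\tag{5}$$

Consider a reference experiment in which all reports are independent, those of round $t$ have law $Q_t$, and feedback is generated from the labels $y_t$. By (4) and Lemma 6.3, this experiment is within $o(1)$ in total variation of a mixture of instances with true labels $y_1,\dots,y_{K+1}$. So in the reference experiment the aggregator returns a label other than $y_t$ in round $t$ with probability at most $\delta+o(1)$.

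By (5) and Lemma 6.3, the reports of the first $t$ rounds also arise, up to $o(1)$, from a mixture of instances with true labels $y_1,\dots,y_{t-1},y'_t$. In those instances, returning $y_t$ is an error. The feedback available before the decision differs only in the verdicts of round $t$. So in the reference experiment the aggregator returns $y_t$ with probability at most $\delta/\omega+o(1)$.

By a union bound, it answers some round with probability at most $2(K+1)\delta/\omega+o(1)$. The same then holds in the mixture obtained from (4), and hence in one of its instances.

*(3)* Use the construction of part 2 with $K=0$. Draw the marks of Lemma 6.3 once, and draw the reports afresh in each round. The aggregator does not use earlier rounds, so the one-round bound applies to every round. Averaging over the marks gives the required instance. ∎

**Proof of Theorem 2.6.**

*(1)* The expulsion step follows the filtering principle of Diakonikolas et al. (2016). Choose $\xi\in(0,\sigma/4)$ small enough for Lemma 6.6, and set
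$$\eta=\frac{\xi^2}{4\rho^2},\qquad\kappa=\frac{\xi^2\eta}{8},\qquad m_0=\Big\lceil\frac{I_0+2}{\kappa}\Big\rceil,\qquad R=\frac{2\rho}{\xi}.$$
When there is no feedback, also take $\xi$ small enough that $2\eta<2/\rho-1$. With a verifier, let
$$m=\Big\lceil\frac{16}{\Delta^2\xi}\max\Big\{m_0,\ \log\frac{4\rho R}{\delta}\Big\}\Big\rceil.$$
Otherwise let $m=\lceil2m_0/\xi\rceil$. For large $n$ we have $h\ge n/(2\rho)$.

Call an execution of step 3 an *audit*. Let $G$ be the event that the conclusion of Lemma 6.4 holds and that, in each of the first $\lfloor R\rfloor$ audits, the decoder mislabels at most $\xi m$ rounds. By Lemmas 6.4 and 6.5, $\mathbb P(G^c)\le e^{-(I_0+1)n}$, with an extra $\delta$ in the verifier case. We work on $G$.

*Few honest models are expelled.* Consider one of the first $\lfloor R\rfloor$ audits, and let $J$ be the set of correctly labelled ledger rounds. Then $|J|\ge(1-\xi)m\ge m_0$. Scores are at most $1$, so an expelled model has
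$$\sum_{t\in J}g_t(Y_{it})>2\xi m-\xi m\ge\xi|J|.$$
By Lemma 6.4, at most $\eta n$ honest models satisfy this. These audits together therefore expel at most $R\eta n=\xi n/(2\rho)\le\xi h$ honest models.

*Many models are expelled.* The active set does not change while a ledger fills. If an audit expels $r$ models, then
$$4\xi m|A|<\sum_{i\in A}\sum_tg_t(Y_{it})\le2\xi m|A|+rm,$$
so $r>2\xi|A|$. Before each of the first $\lfloor R\rfloor+1$ audits we have $|A|\ge(1-\xi)h\ge h/2$. Each of these audits would thus expel more than $\xi h\ge n/R$ models, and they cannot all occur.

It follows that on $G$ there are at most $R$ audits and at most $(R+1)m$ abstentions, and that $|\mathcal H\setminus A|\le\xi h$ throughout. By Lemma 6.6, the error probability in any round is at most $\mathbb P(G^c)+\frac12e^{-I_0h}$. This proves both claims.

*(2)* The claims are vacuous if $I(\rho)=\infty$. Otherwise let $y,y',P,P',\nu$ attain $I(\rho)$. If $\rho>v_\infty$, choose them with $\nu=P'\le v_\infty P$. In the honest instance every true label is $y$, and all reports are independent with law $P$.

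The reports of round $t$ can be generated as follows. Mark each model with probability $1/\rho$. Marked models draw from $\nu$, and the others draw from $(P-\nu/\rho)/(1-1/\rho)$. By the central limit theorem, at least $h$ models are marked with probability $\frac12-o(1)$.

Suppose the aggregator returns $y$ in round $t$ with probability at least $3/4$. Then, for large $n$, there is a fixed marking with at least $h$ marks under which it returns $y$ with probability at least $1/5$. Let $\mathcal H$ consist of $h$ marked models.

Now change round $t$ only. The true label becomes $y'$, the models in $\mathcal H$ draw from $P'$, and the others draw as before. This is a valid instance. Under $\nu^{\otimes h}$, the law of large numbers gives
$$\prod_{i\in\mathcal H}\frac{P'(Y_{it})}{\nu(Y_{it})}\ge e^{-I(\rho)h-o(n)}$$
with probability $1-o(1)$. By a change of measure, the aggregator returns the wrong label $y$ in the new instance with probability at least $\omega(\frac15-o(1))e^{-I(\rho)h-o(n)}$.

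If $\rho>v_\infty$, then $P^{\otimes t}\ge\theta\,P^{\otimes(t-1)}\otimes P'$ with $\theta=1/v_\infty>1/\rho$. Lemma 6.3 shows, as in Theorem 2.5(2), that in the honest instance the aggregator returns $y$ with probability at most $\delta/\omega+o(1)$. It returns any other label with probability at most $\delta$.

*(3)* Since $n\ge2h$, there are two disjoint groups of $h$ models. In every round let the first group draw from some $P\in\mathcal P_y$ and all other models from some $P'\in\mathcal P_{y'}$, where $y\ne y'$. These reports are consistent with two instances: either the first group is honest and the truth is always $y$, or the second is honest and the truth is always $y'$.

Through round $t$, any event has probability in the second instance at least $\omega^t$ times its probability in the first. So in the first instance the aggregator returns $y$ with probability at most $\delta\omega^{-t}$, and any other label with probability at most $\delta$. ∎

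**Proof of Theorem 2.9.** The proof counts $j$-subsets, as in the moment method of Schmidt et al. (1995).

A count of $T$ events, each with conditional probability at most $x$, is stochastically dominated by $\mathrm{Bin}(T,x)$. By Bernstein's inequality it exceeds $B(x)$ with probability at most $e^{-\Lambda}$. Hence, on an event $G$ of probability at least $1-\delta$, the following hold for $S=\mathcal H$ and $z_t=C_t$:

- (a) Each $j$-subset of $S$ lies in a single component disjoint from $z_t$ in at most $B(\varepsilon_2)$ rounds.
- (b) In the no-feedback case, the plurality component of each $(n-2f)$-subset of $S$ differs from $z_t$ in at most $B(\varepsilon_3)$ rounds.

The aggregator *trusts* certain $j$-sets. With escalation, a $j$-set is trusted until it has been seen inside a faulty component in more than $B(\varepsilon_2)$ escalated rounds. With no feedback, a $j$-set is trusted if it lies in some $h$-set $S$ for which some sets $z_t\subseteq[n]$ satisfy (a) and (b) over the past rounds.

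A component is *supported* if it contains at least $\binom\tau j$ trusted $j$-sets. The aggregator answers from a supported component when there is exactly one, and abstains otherwise.

On $G$, every honest $j$-set is always trusted. Call a round *normal* if $C_t$ is a single component with at least $\tau$ honest members. On $G$, the component $C_t$ is supported in every normal round, so no error occurs in such a round. This proves safety.

On $G$, an abstention in a normal round implies that some faulty component is supported. Charge the abstention to each trusted $j$-set in that component; there are at least $\binom\tau j$ of them. With escalation, each $j$-set is charged at most $B(\varepsilon_2)+1$ times.

With no feedback, consider the last charge to a given $j$-set, and let $S$ and $(z_t)$ witness that it was trusted then. The set $S\cap\mathcal H$ contains $n-2f$ models. Applying (b) to these models, once for $S$ and once for $\mathcal H$, shows that $z_t\ne C_t$ in at most $2B(\varepsilon_3)$ earlier rounds. By (a), the set was charged at most $B(\varepsilon_2)+2B(\varepsilon_3)$ times before its last charge.

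Sum over the $\binom nj$ sets and divide by $\binom\tau j$. Abnormal rounds and the event $G^c$ contribute at most $(\varepsilon_1+\delta)T$ further abstentions in expectation. ∎

### 6.2 Proof of Supporting Lemmas

**Indexing faulty classes.** In the generation model, a faulty class may be selected after the reports are seen, from infinitely many. We index it by an honest model $j$ that reports it. Given a faulty $Y_j$, each other honest model reports the same class independently with probability at most $q$. One extra index covers all classes with no honest reporter, whose indicator vanishes on $\mathcal H$.

**Lemma 6.1 (Tests).** *Every ordered pair of labels has a test of each level $v_k$.*

*Proof.* In the generation model $v_k\le p/q$, so the stated test has $b-v_ka=p-v_kq=D(v_k)$.

In a finite model, $\sum_x(P'-vP)_+=\max_\varphi(P'\varphi-vP\varphi)$, where $\varphi$ ranges over functions into $[0,1]$. The payoff is bilinear in $\varphi$ and $(P,P')$, and both range over compact convex sets. The minimax theorem gives a $\varphi$ with $\min_{P'}P'\varphi-v\max_PP\varphi\ge D(v)$. Take $b$ and $a$ to be this minimum and maximum. ∎

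**Lemma 6.2 (Typical rounds).** *With probability at least $1-\delta$, (3) holds in every round.*

*Proof.* The weights and tests are fixed before the round, and every summand lies in $[0,1]$. By Hoeffding's inequality, any one sum deviates from its mean by more than $s-1$ in a given direction with probability at most $e^{-2(s-1)^2/h}=\delta/(NT)$.

A finite model has at most $N$ such sums per round. The generation model has one sum for the true class and one for each index $j\in\mathcal H$. In the latter we condition on $Y_j$ and bound the term of model $j$ by $1$. Classes with no honest reporter satisfy (3) trivially. A union bound completes the proof. ∎

**Lemma 6.3 (Camouflage).** *Let $h\le n/\rho$ and fix $\theta\in(1/\rho,1)$. Let $P=P_1\otimes\dots\otimes P_t$ with $P_r\in\mathcal P_{y_r}$, and let $Q\ge\theta P$ be a probability distribution. Then there is a mixture of instances with true labels $y_1,\dots,y_t$ in which the joint law of the $n$ report sequences is within $e^{-2n(\theta-1/\rho)^2}$ of $Q^{\otimes n}$ in total variation.*

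*Proof.* This is the standard contamination coupling. Mark each model independently with probability $\theta$. Marked models draw their sequence from $P$, and the others draw from $(Q-\theta P)/(1-\theta)$. The joint law is then $Q^{\otimes n}$. If at least $h$ models are marked, declare the first $h$ of them honest, which gives a valid instance. By Hoeffding's inequality, this fails with at most the stated probability. ∎

The remaining lemmas use the constants from the proof of Theorem 2.6(1). Let $z=(z_t)$ be a labelling of some set of rounds. A vector $x\in[0,1]^n$ with $\sum_ix_i=h$ *certifies* $z$ if, for every subset $J$ of at least $m_0$ of these rounds and every choice of $g_t\in\mathcal G_{z_t}$,
$$\sum_ix_i\,\mathbb 1\Big[\sum_{t\in J}g_t(Y_{it})>\xi|J|\Big]\le\eta n.$$
We call $z$ *plausible* if some vector certifies it.

**Lemma 6.4 (The honest set certifies the truth).** *For large $n$ and $T\le e^{\kappa n}$, with probability at least $1-e^{-(I_0+1)n}$, the indicator of $\mathcal H$ certifies the true labelling of all $T$ rounds.*

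*Proof.* Fix a set $S\subseteq\mathcal H$ with $|S|>\eta n$, a set $J$ of $\ell\ge m_0$ rounds, and the index of a score for each round of $J$. In a finite model, an index refers to a fixed enumeration of $\mathcal G_{y_t}$. In the generation model, it names either the score of the true class or a faulty class indexed as above. If the indexing model turns out to be correct, we use the constant score $-q$. For large $n$ there are at most $e^{\kappa n}$ indices per round.

If every member of $S$ has total score above $\xi\ell$, then the scores over $S\times J$ sum to more than $\xi|S|\ell$. Discard the at most $\ell$ terms belonging to indexing models. For large $n$, the remaining terms sum to more than $\xi|S|\ell/2$.

Reveal the reports in time order, with the indexing model first in each round. Every remaining term has conditional mean at most $0$ and lies in an interval of length $1$. By the Azuma–Hoeffding inequality, the event has probability at most $e^{-\xi^2|S|\ell/2}\le e^{-4\kappa n\ell}$.

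A union bound over $S$, $J$ and the indices gives
$$2^n\sum_{\ell\ge m_0}e^{2\kappa n\ell}e^{-4\kappa n\ell}\le2^{n+1}e^{-2\kappa nm_0}\le e^{-(I_0+1)n}.\qquad∎$$

Because the bound is uniform in $J$, it does not matter that the adversary chooses which rounds enter the ledger.

**Lemma 6.5 (Decoding the ledger).** *Suppose the indicator of $\mathcal H$ certifies the true labelling of a full ledger. For large $n$, there is a decoder that mislabels at most $\xi m$ rounds. It always succeeds with escalation, or with no feedback and $\rho<2$. With a verifier, its conditional failure probability is at most $\delta/R$.*

*Proof.* With escalation the labels are known. For the other cases we first show that distant plausible labellings have almost disjoint certificates.

Let $x$ and $x'$ certify $z$ and $z'$, and suppose these labellings differ on a set $J$ of at least $m_0$ rounds. For each $t\in J$ choose the two scores given by (2). Since $\sigma>2\xi$, every model has total above $\xi|J|$ under at least one of the two choices. Hence
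$$\sum_i\min\{x_i,x'_i\}\le2\eta n.\tag{6}$$

*No feedback.* The decoder returns any plausible labelling. Any two certificates satisfy $\sum_i\min\{x_i,x'_i\}\ge2h-n>2\eta n$. By (6), the output differs from the truth in fewer than $m_0\le\xi m$ rounds. Since $m$ is constant, such a labelling can be found by solving polynomially many linear programs.

*Verifier.* We form a short list and then verify it, as in Charikar et al. (2017). Take a maximal list of plausible labellings at pairwise Hamming distance at least $m_0$. If it had $L=\lceil4\rho\rceil\le5\rho$ members, with certificates $x^1,\dots,x^L$, then (6) would give
$$n\ge\sum_i\max_rx^r_i\ge Lh-\binom L2\,2\eta n\ge2n-\tfrac{25}{4}\xi^2n>n.$$
So the list has fewer than $4\rho$ members. By maximality, some member $z^\star$ differs from the truth in fewer than $m_0$ rounds.

Now call the verifier on the ledger rounds, counting unreported classes as rejected. Say that $z$ *beats* $z'$ if more of its labels are accepted on the rounds where they differ. The decoder returns a member that beats every member at distance at least $\xi m/2$ from it.

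In the generation model, a plausible labelling uses an unreported class in fewer than $m_0$ rounds, because in such a round every model has score $p-\mathbb 1[Y_{it}=z_t]=p>\xi$. So in both models, $z^\star_t$ is true and receives a verdict in all but fewer than $2m_0$ rounds.

Let $z'$ be a member at distance $d\ge\xi m/2$ from $z^\star$. On those good rounds where they differ, the difference between the two verdicts has conditional mean at least $\Delta$. On the others it is at least $-1$. The conditional means therefore sum to at least $\Delta d-4m_0\ge\Delta d/2$. By the Azuma–Hoeffding inequality, $z^\star$ fails to beat $z'$ with probability at most $e^{-\Delta^2d/8}\le e^{-\Delta^2\xi m/16}$.

Hence $z^\star$ beats all distant members, except with probability at most $4\rho\,e^{-\Delta^2\xi m/16}\le\delta/R$. In that case the decoder has an output. The output lies within $\xi m/2$ of $z^\star$, since two labellings cannot beat each other. It therefore lies within $\xi m/2+m_0\le\xi m$ of the truth. ∎

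**Lemma 6.6 (Error exponent).** *If $\xi$ is small enough and $n$ is large, then in any round that begins with $|\mathcal H\setminus A|\le\xi h$, a wrong label fits with conditional probability at most $\frac12e^{-I_0h}$.*

*Proof.* We first consider $r$ independent reports on a finite alphabet, with laws $P_1,\dots,P_r$ and average law $\bar P$. We claim that their empirical distribution equals a given $\nu$ with probability at most $e^{-r\,\mathrm{KL}(\nu\|\bar P)}$.

If the divergence is infinite, the probability is $0$. Otherwise put $\psi=\nu/\bar P$ on the support of $\bar P$. The AM–GM inequality gives $\mathbb E\prod_i\psi(Y_i)\le(\bar P\psi)^r=1$. On the event in question the product equals $e^{r\,\mathrm{KL}(\nu\|\bar P)}$, so Markov's inequality proves the claim.

Now let $y'$ be true and fix a wrong label $y$. In the generation model, fix the index of $y$ instead, condition on the report of the indexing model, and merge reports into three letters.

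Let $\nu$ be the empirical distribution of the active honest reports, leaving out any indexing model. There are $r\ge(1-\xi)h-1$ of them, and their average law lies in $\mathcal P_{y'}$ by convexity. Let $M$ be the empirical distribution of all active reports. For large $n$,
$$\nu\le(n/r)M\le\rho(1+2\xi)M.$$
If $y$ fits, then $M$ satisfies the inequalities defining $\mathcal P_y$ with slack $4\xi$.

Let $I_\xi$ be the minimum of $\mathrm{KL}(\nu\|P')$ over all label pairs, all $P'\in\mathcal P_{y'}$, and all $(\nu,M)$ satisfying these two conditions. The feasible sets are compact, and as $\xi\downarrow0$ they decrease to the set defining $I(\rho)$. Since $\mathrm{KL}$ is lower semicontinuous, $I_\xi\uparrow I(\rho)$. Choose $\xi$ so that $(1-\xi)I_\xi>I_0$.

There are polynomially many labels or indices, and polynomially many empirical distributions. The probability that a wrong label fits is therefore at most $n^{O(1)}e^{-((1-\xi)h-1)I_\xi}$, which is at most $\frac12e^{-I_0h}$ for large $n$. ∎
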